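# ON THE RANGE OF VALIDITY OF THE GUPTA–NAGEL CONJECTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gupta–Nagel rule for the least probable of $k$ multinomial cells retains every cell whose frequency is within $r$ of the smallest one. Gupta and Nagel conjectured in 1967 that equal cell probabilities minimize its probability of a correct selection. We prove this, for all sample sizes and all $k$, whenever that probability is at least 3/4 at the equal configuration. The usual calibration of the rule is therefore exact at every confidence level of 75% or more. Without a restriction on the level there is a sharp threshold. We give a variational formula for a constant $\gamma^*\in(0.158,\infty)$ such that, for each $\eta>0$ and all large $k$, the conjecture holds for every sample size if $r\ge(\gamma^*+\eta)\log k$, and fails for some sample size if $r\le(\gamma^*-\eta)\log k$. We also locate the error in a published proof of the unrestricted statement.

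Keywords: multinomial distribution, lower tail, subset selection, least favorable configuration, summation by parts, discrete extremes

## 1. INTRODUCTION TO THE PROBLEM

Let $(Y_1,\dots,Y_k)$ be the frequencies in $n$ multinomial trials with positive cell probabilities $\theta=(\theta_1,\dots,\theta_k)$, where $\theta_1=\min_j\theta_j$. Write $M=\min_{j\ge2}Y_j$. For an integer $0\le r<n$, the *multinomial lower tail* is

$$\tau_r(\theta)=\Pr(Y_1\le M+r).\qquad[1.1]$$

**Gupta–Nagel Conjecture.** The tail [1.1] is smallest at the *equal probability configuration* (EPC), $\theta=(1/k,\dots,1/k)$.

Gastaldi (2005) published a proof. It establishes monotonicity along the line $\theta_2=\dots=\theta_k$, but its reduction to that line is incorrect (Section 4). The statistical question behind the conjecture thus remains: if $r$ is chosen to give a prescribed confidence at the EPC, is that confidence guaranteed for every $\theta$?

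Theorem 1 answers yes, for all $n$ and $k$, at all levels of at least 3/4. Theorem 2 determines, to first order as $k\to\infty$, the margins $r$ for which the conjecture holds for every $n$. The boundary is $\gamma^*\log k$, with $\gamma^*$ defined as follows. For $0<\alpha,\beta<1$ and $x>0$, put $I(\alpha)=1-\alpha+\alpha\log\alpha$ and

$$H(\alpha,\beta,x)=\sum_{i=-\infty}^{\infty}\beta^i\left[(1-\alpha)x\alpha^i-(1-\beta)\right]e^{-x\alpha^i},\qquad[1.2]$$

$$\gamma^*=\sup\left\{\frac{\beta-\alpha}{I(\alpha)}:\ 0<\alpha<\beta<1,\ H(\alpha,\beta,x)>0\text{ for some }x>0\right\}.\qquad[1.3]$$

Section 2 proves the inequality on which the positive results rest, and Section 3 contains the theorems. Sections 4–7 give a discussion, the background, an intuitive explanation and an illustration.

## 2. PRELIMINARY RESULTS

Fix $k$ and $r$, and let $f(N)$ be the tail [1.1] at the EPC with $N$ trials. For that distribution, set

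$$B=\Pr(Y_1=M+r),\qquad U=\Pr(Y_1=M+r+1,\ M\text{ is attained only once}).$$

**Lemma 1.** We have $k[f(N+1)-f(N)]=U-B$. If $r<n$ and $f(N)\ge f(n)$ for all $N\le n$, then the EPC is the unique minimizer of [1.1].

**Proof of Lemma 1.** A new trial destroys the event in [1.1] only by falling in cell 1 when $Y_1=M+r$. It creates the event only by falling in the unique minimal cell when $Y_1=M+r+1$. This gives the identity.

Now let $\theta$ differ from the EPC. Each trial may be generated uniformly on all cells with probability $k\theta_1$, and otherwise from a distribution on cells $2,\dots,k$. Trials of the second kind can only help the event. Hence $\tau_r(\theta)\ge \mathrm E f(J)$ with $J\sim\mathrm{Bin}(n,k\theta_1)$. This exceeds $f(n)$, because $\Pr(J=0)>0$ and $f(0)=1>f(n)$. ∎

### Notation: *decomposition by the level of the minimum*

For the rest of this section, $k\ge5$ and $r\ge1$. Let $q_d(s,j)$ be the probability that $s$ trials in $d$ equiprobable cells put at least $j$ in each cell, with $q_d=0$ for $s<0$. It is nondecreasing in $s$ and nonincreasing in $j$. Put $W=k-2$, $V=k-3$ and, for each *level* $m\ge0$,

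$$h_m=m+r+1,\qquad s_m=N-2m-r,\qquad u_m=s_m-m,$$
$$\kappa_m=\frac{s_m}{Wh_m},\qquad \psi_m=q_V(u_m-1,m+1).$$

Set $\psi_{-1}=1$. Let $\bar m$ be the last level with $s_m\ge W(m+1)$, which is the last with $\psi_m>0$. If there is no such level then $U=0$, so we assume that there is one. For $m\le\bar m$, define

$$\kappa'_m=\frac{s_m-1}{W(m+1)},\qquad \omega_m=\frac{Wu_m}{Vs_m},\qquad \varepsilon_m=1-\frac{\kappa_m}{\kappa'_m}=\frac1{h_m}\left(r-\frac{m+1}{s_m-1}\right).$$

Then $1\le\omega_m\le W/V$ and $0<\varepsilon_m<1$. The sequences $\kappa_m,\omega_m,\varepsilon_m,\psi_m$ are nonincreasing. Define weights by

$$a_0=0,\qquad b_m=(a_m+\kappa_m-1)^+,\qquad a_{m+1}=\frac{b_m}{\kappa_m\kappa'_m},\qquad \sigma_m=1-2a_m.\qquad[2.1]$$

Finally, for $m\le\bar m+1$, put

$$C_m=W\Pr(Y_1=m+r,\ Y_2=Y_3=m),$$
$$\xi_m=\min\left\{1,\frac{Vm}{u_m+1}\right\},\qquad c_m=\frac{a_m\xi_m}{W}+\frac{a_m^2}{3}.$$

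**Lemma 2.** Let $0\le m\le\bar m$.

A) We have $\sigma_j\ge\sqrt{\varepsilon_m}$ for all $j\le m+1$. If $\kappa_m\le1$, then $a_{m+1}\le a_m$.

B) If $\kappa_m\ge1$ and $y=1-1/\kappa_m$, then

$$a_{m+1}=(1-\varepsilon_m)(1-y)\big(y+(1-y)a_m\big),\qquad \sigma_{m+1}=\varepsilon_m+(1-\varepsilon_m)\big(y^2+(1-y)^2\sigma_m\big).\qquad[2.2]$$

C) The ratio

$$\frac{C_{j-1}}{C_j}=\frac{V^3j^2(j+r)}{(u_j+1)(u_j+2)(u_j+3)}\qquad[2.3]$$

increases with $j$, and

$$C_{m+1}c_{m+1}\le C_m\left(\frac{b_m\omega_m^2}{W}+\frac{b_m^2\omega_m^3}{3\kappa_m}\right).\qquad[2.4]$$

If $\kappa_m\ge1$, then also $C_{m+1}c_{m+1}\ge C_mc_m$.

**Proof of Lemma 2.** Note that $a_{j+1}=(1-\varepsilon_j)b_j/\kappa_j^2$, which gives B.

For A, the bound $b_j/\kappa_j^2\le1/(4(1-a_j))$ yields $a_{j+1}\le(1-\varepsilon_m)/(4(1-a_j))$ for $j\le m$. Induction gives $a_j\le(1-\sqrt{\varepsilon_m})/2$. If $\kappa\le1$ and $a\le1/2$, then $a+\kappa-1\le a\kappa^2$, which proves the second assertion.

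Formula [2.3] is immediate. With $s=s_m$ and $u=u_m$, put

$$w_0=\frac{Wu}{Vs},\qquad w_1=\frac{W(u-1)}{V(s-1)},\qquad w_2=\frac{W(u-2)}{V(s-1)}.$$

Then $C_{m+1}/C_m=\kappa_m(\kappa'_m)^2w_0w_1w_2$ and $\xi_{m+1}\le1/(\kappa'_mw_2)$. Therefore

$$C_{m+1}c_{m+1}\le C_m\left(\frac{b_mw_0w_1}{W}+\frac{b_m^2w_0w_1w_2}{3\kappa_m}\right),$$

and [2.4] follows from $w_i\le\omega_m$. If $\kappa_m\ge1$, then $s\ge W(m+2)$. In that case the last display is an equality, each $w_i\ge1$, and $b_m\ge\kappa_ma_m$. The final assertion follows. ∎

In particular $a_m\le1/2$ and $c_m\le1/4$. The next inequality is our main tool.

**Lemma 3.** Put

$$g_j=\left(\frac12+\frac1W\right)\sigma_j+\frac{(1-a_j)(\omega_j-1)}W,\qquad S_m=\sum_{j<m}C_jg_j,\qquad E_m=C_mc_m-S_m.$$

Then

$$\frac{U-B}{k-1}\le\sum_{m=0}^{\bar m+1}(\psi_{m-1}-\psi_m)E_m.\qquad[2.5]$$

The coefficients $\psi_{m-1}-\psi_m$ form a probability distribution, and $E_0=0$.

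**Proof of Lemma 3.** Let $A_m=\Pr(Y_1=m+r,Y_2=m)$. Then $\Pr(Y_1=m+r+1,Y_2=m)=\kappa_mA_m$ and $A_{m+1}=\kappa_m\kappa'_mA_m$.

Put $\varphi_m=q_W(s_m-1,m+1)$ and $\varphi_{-1}=1$. Distribute $s_m$ trials uniformly in $W$ cells, let $L$ be the smallest frequency, and let $T$ count the frequencies equal to $m$. Put $\chi_m=\mathrm E[1/(T+1);L\ge m]$. By symmetry,

$$U=(k-1)\sum_m\kappa_mA_m\varphi_m,\qquad B=(k-1)\sum_mA_m\chi_m.$$

By [2.1], $\kappa_mA_m\le a_{m+1}A_{m+1}+(1-a_m)A_m$. Since $\varphi_m=0$ for $m>\bar m$,

$$\frac{U-B}{k-1}\le\sum_{m=0}^{\bar m+1}A_mD_m,\qquad D_m=a_m\varphi_{m-1}+(1-a_m)\varphi_m-\chi_m.\qquad[2.6]$$

Fix $m$, drop it as a subscript, and let $p=\Pr(\mathrm{Bin}(s,1/W)=m)$. Adding or removing one trial gives

$$\varphi_{m-1}=q_W(s,m)+p\,\xi\,q_V(u+1,m),\qquad \varphi_m=q_W(s,m+1)-p\,\omega\,\psi_m.$$

The truncation in $\xi$ is harmless, because $q_V(u+1,m)=0$ when $Vm>u+1$. Terms containing $\psi_m$ are absent when $m=\bar m+1$. Next,

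$$a\,q_W(s,m)+(1-a)q_W(s,m+1)-\chi_m=\mathrm E\left[a-\frac1{T+1};L=m\right].$$

Marking one of the $T$ minimal cells turns this into

$$Wp\;\mathrm E\left[\frac{(T+1)a-1}{T(T+1)};L=m\ \Big|\ \text{the first cell has frequency }m\right].$$

The fraction equals $a-1/2$ for $T=1$ and is at most $a^2/3$ for $T\ge2$. For $T=2$ this bound says $(1-2a)(1-a)\ge0$. For $T\ge3$ it follows from $(T+1)a-1\le(T+1)^2a^2/4$. Thus

$$\frac{D_m}{Wp}\le\frac{a^2}3\big[q_V(u,m)-q_V(u,m+1)\big]-\frac\sigma2q_V(u,m+1)+\frac{a\xi}Wq_V(u+1,m)-\frac{(1-a)\omega}W\psi_m.$$

Every $q_V$ here lies between $\psi_m$ and $\psi_{m-1}=q_V(u+2,m)$. Since $WpA_m=C_m$ and $\xi\le1$, we obtain

$$A_mD_m\le C_mc_m(\psi_{m-1}-\psi_m)-C_mg_m\psi_m.$$

Insert this in [2.6] and sum the negative terms by parts. ∎

## 3. MAIN RESULTS

### *Exactness at levels of at least 3/4*

**Theorem 1.** Let $k\ge2$ and $0\le r<n$. If $\tau_r(1/k,\dots,1/k)\ge3/4$, then the EPC is the unique minimizer of [1.1].

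**Corollary 1.** For all $n$, $k$ and $3/4\le P^*<1$, the smallest $r$ with $\inf_\theta\tau_r(\theta)\ge P^*$ is the smallest $r$ with $\tau_r(1/k,\dots,1/k)\ge P^*$.

The corollary is immediate from the theorem. We first treat small $k$, and then extract what we need from the hypothesis on the level.

**Lemma 4.** If $k=2$, or if $k\in\{3,4\}$ and $r\ge1$, then the EPC is the unique minimizer for every $n>r$.

**Proof of Lemma 4.** For $k=2$, [1.1] is a strictly decreasing binomial tail. Let $k\in\{3,4\}$.

Condition on all frequencies except $Y_i,Y_j$, where $i,j\ge2$. The event in [1.1] is then empty or has the form $l\le Y_i\le s-l$, where $s=Y_i+Y_j$. Differentiation shows that its probability is nondecreasing in $\theta_i/(\theta_i+\theta_j)$ on $[0,1/2]$. Hence moving mass to the most probable cell cannot increase the tail, and

$$\tau_r(\theta)\ge\tau_r(z,\dots,z,1-(k-1)z),\qquad z=\theta_1.\qquad[3.1]$$

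The derivative of the right side in $z$ is $n[-B+U'-(k-1)U'']$. These probabilities refer to $n-1$ trials at that configuration. The terms $U'$ and $U''$ are the parts of $U$ in which the minimal cell is, respectively, one of the *middle* cells $2,\dots,k-1$, or cell $k$.

Take an outcome $y$ counted by $U'$, with minimal cell $i$, $y_i=m$ and $y_k=c\ge m+1$. Form $y^-$ by moving a trial from cell 1 to cell $k$, and $y^+$ by moving one from cell $k$ to cell $i$. Then

$$\frac{\Pr(y)^2}{\Pr(y^-)\Pr(y^+)}=\frac{(c+1)(m+1)}{c(m+r+1)}\le1,$$

so $2\Pr(y)\le\Pr(y^-)+\Pr(y^+)$.

The outcome $y^-$ is counted by $B$ and has exactly one minimal middle cell. The outcome $y^+$ is counted either by $U''$, or by $B$ with cell $i$ minimal. There are at most two middle cells, so each outcome is produced at most twice in all. Hence $U'\le B+U''$.

The right side of [3.1] is therefore nonincreasing on $[0,1/k]$. Being a nonconstant polynomial, it is strictly decreasing. ∎

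**Lemma 5.** Let $\pi^*$ be the largest point probability of $\mathrm{Bin}(n,1/k)$. Then

$$f(n)\le 1/k+(r+1-1/k)\pi^*.\qquad[3.2]$$

If $k\ge5$, $v=\lfloor n/k\rfloor\ge2$ and $f(n)\ge3/4$, then, at the EPC,

$$v+0.16\le\frac{(r+0.8)^2}{1.52},\qquad 3-4\Pr(Y_1\le v)\ge1-\frac{1.19}{\sqrt v}.\qquad[3.3]$$

**Proof of Lemma 5.** Conditioning on $Y_1$ and telescoping give

$$\Pr(Y_1-M=j)\le\pi^*\sum_{y=0}^n\big[q_{k-1}(n-y,y-j)-q_{k-1}(n-y-1,y+1-j)\big]\le\pi^*.$$

A cell chosen uniformly among those of smallest frequency is cell 1 with probability $1/k$. Hence $\Pr(Y_1\le M)\le1/k+(1-1/k)\Pr(Y_1=M)$, and [3.2] follows.

Let $X\sim\mathrm{Bin}(kv,1/k)$. Its mode is $v$, so $\pi^*\le\Pr(X=v)$. Robbins (1955) showed that the logarithmic remainder in Stirling's formula for $j!$ lies between $1/(12j+1)$ and $1/(12j)$. Therefore

$$\Pr(X=v)\le(1.6\pi v)^{-1/2}e^{-1/(12v+1)}\le\big(1.6\pi(v+0.16)\big)^{-1/2}.$$

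By [3.2], $0.55\le(r+0.8)\pi^*$, which gives the first bound in [3.3].

Jogdeo and Samuels (1968) proved that a binomial variable with positive integer mean $v$ and more than $2v$ trials satisfies $\Pr(X<v)=1/2-z\Pr(X=v)$ with $1/3<z<1/2$. Thus $\Pr(Y_1\le v)\le\Pr(X\le v)\le\frac12+\frac23\Pr(X=v)$, which gives the second bound. ∎

**Proof of Theorem 1.** Suppose first that $r=0$ and $k\ge3$. If $n\ge k$, then [3.2] gives $f(n)\le1/k+(1-1/k)^k<3/4$. If $n<k$, the tail is $(1-\theta_1)^n$ and the conclusion is clear.

By Lemma 4 we may now assume $k\ge5$ and $r\ge1$. By Lemma 1 and downward induction, it suffices to show that $f(N+1)\ge3/4$ implies $U\le B$ for $N$ trials.

*Step 1: a reference level.* Put

$$h=\max\left\{\left\lfloor\tfrac{N+1}k\right\rfloor+1,\ r+1\right\},\qquad m^*=h-r-1,\qquad t=r/h.$$

Since $N+2\le kh$,

$$s_m\le Wh_m+r+k(m^*-m).\qquad[3.4]$$

If $m^*=0$, then $t\ge1/2$, and we put $\Phi=0$.

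Suppose $m^*\ge1$. Lemma 5 applies with $n=N+1$ and $v=h-1$, so

$$h\le(r+0.8)^2/1.52+0.84.\qquad[3.5]$$

This forces $r\ge2$, and so $h\ge4$. With $N+1$ trials, let $p=\Pr(Y_1<h)$. When $Y_1\ge h$, the event in [1.1] requires at least $m^*+1$ trials in each other cell, which leaves at most $u_{m^*}-2$ trials for cells $4,\dots,k$. Hence $3/4\le p+(1-p)\psi_{m^*}$. By [3.3],

$$1-\psi_{m^*}\le\Phi\,\psi_{m^*},\qquad \Phi=\big(1-1.19/\sqrt{h-1}\big)^{-1}.$$

In particular $m^*\le\bar m$. Also, $N+1\ge k(h-1)$ implies $\kappa_j>1$ for $j<m^*$, and $\xi_{m^*}\le m^*/(h-1)\le1-t$.

In both cases Lemma 2C gives $E_j\le C_{m^*}c_{m^*}$ for $j\le m^*$, and $c_0=0$. By [2.5], it is enough to prove

$$C_{m+1}c_{m+1}+\Phi\,C_{m^*}c_{m^*}\le S_{m+1}\qquad(m^*\le m\le\bar m).\qquad[3.6]$$

*Step 2: bounds free of $k$.* For $m^*\le m\le\bar m$, it follows from [3.4], [2.3] and $W\ge3$ that

$$\kappa_m\le1+\frac t3,\qquad \omega_m\le\min\left\{\frac32,\ 1+\frac{4t+3/h}{6+2t}\right\},\qquad \frac{C_{m-1}}{C_m}\ge\frac{(1-t-1/h)^2(1-1/h)}{(1+t+1.5/h)^3},\qquad[3.7]$$

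where $C_{-1}=0$. If $\kappa_j>1$, then $h_j\le h+(r-1)/5$ by [3.4], and $(j+1)/(s_j-1)\le1/3$. At such levels, therefore,

$$\varepsilon_j\ge\varepsilon:=\frac{r-1/3}{r/t+(r-1)/5}.$$

This bound increases with both $r$ and $t$. Lemma 2A gives

$$a_j\le(1-\sqrt\varepsilon)/2\quad\text{at every level}.\qquad[3.8]$$

*Step 3: a better bound when $t<0.14$.* Here [3.5] gives $r\ge10$ and $h\le r^2$. Hence $1/h\le t^2$ and $1-\varepsilon\le1/(1+t)$. We claim that

$$a_{m^*-i}\le\tfrac13+\tfrac{ti}8\quad(0\le i\le m^*),\qquad a_j\le\tfrac13\quad(j\ge m^*).\qquad[3.9]$$

Suppose $\kappa_j>1$ and $a_j\le g\le1$. By [2.2],

$$(1+t)a_{j+1}\le g+(1-2g)y,\qquad y=1-1/\kappa_j.$$

For $j=m^*-i$, put $w=ti$ and $g=1/3+w/8$. By [3.4], $y\le(r+5i)/(3h)\le t(1+5w)/3$. The inductive step $a_{j+1}\le g-t/8$ therefore follows from

$$g-(1-2g)^+(1+5w)/3\ge(1+t)/8.$$

This is clear for $g\ge1/2$, and for $g>1$ the step itself is trivial. For $g<1/2$ the left side is

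$$\tfrac29-\tfrac{25}{72}w+\tfrac5{12}w^2\ge\tfrac29-\tfrac{125}{1728}>0.149>\tfrac{1+t}8.$$

Starting from $a_0=0$, we get the first part of [3.9]. For the second, use $g=1/3$ and $y\le t/3$ while $\kappa_j>1$, and Lemma 2A afterwards.

*Step 4: the final comparison.* Let $a,\kappa,\omega$ be upper bounds for $a_m,\kappa_m,\omega_m$ on $m^*\le m\le\bar m$. Let $\xi\ge\xi_{m^*}$, and let $\rho$ be a lower bound for $C_{m-1}/C_m$ on the same range. Put $b=a+\kappa-1$ and

$$R_1=\max\{b,\ b\omega^2-(1-a)(\omega-1)\}+\Phi a\xi,\qquad R_2=b^2\omega^3/\kappa+\Phi a^2.$$

Let $Z=(1-2a)(1+\rho)$ when $a$ comes from [3.8], and $Z=\frac13+\rho(\frac13-\frac t4)$ when it comes from [3.9]. Then $C_j\sigma_j+C_{j-1}\sigma_{j-1}\ge ZC_j$ for $m^*\le j\le\bar m$.

Write $\hat C=\max(C_m,C_{m^*})$ and $\Delta=C_m(1-a)(\omega_m-1)/W$. We have

$$S_{m+1}-\Delta\ge\left(\tfrac12+\tfrac1W\right)Z\hat C.$$

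By [2.4] and the convexity of $w\mapsto bw^2-(1-a)(w-1)$,

$$C_{m+1}c_{m+1}+\Phi C_{m^*}c_{m^*}-\Delta\le\left(\frac{R_1}W+\frac{R_2}3\right)\hat C.$$

Both coefficients are linear in $1/W\in[0,1/3]$. So [3.6] holds provided that

$$R_2\le1.5\,Z,\qquad R_1+R_2\le2.5\,Z.\qquad[3.10]$$

Table 1 covers all cases. For $t\in[t_1,t_2)$ we take $\kappa=1+t_2/3$ and $\xi=1-t_1$. In the first row $\kappa=7/6$. The lower bounds on $r$ follow from [3.5], which for $r=2,\dots,9$ gives $h\le5,10,15,22,31,40,51,64$. Those on $h$ follow from $h>r/t_2$. The columns $a,\omega,\Phi,\rho$ come from Steps 1–3 by monotonicity, and all rounding is in the safe direction.

*Table 1. Verification of [3.10]*

| $t$ | $r,\ h$ | $a$ | $\omega$ | $\Phi\le$ | $\rho$ | $R_1\le$ | $R_2\le$ | $Z\ge$ |
|---|---|---|---|---|---|---|---|---|
| 0.5 | $r=1,\ h=2$ | 0.215 | 1.50 | 0 | 0 | 0.47 | 0.43 | 0.57 |
| [0.6, 1) | $r\ge2$ | 0.16 | 1.50 | 3.20 | 0 | 0.90 | 0.70 | 0.68 |
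| [0.5, 0.6) | $r\ge2$ | 0.19 | 1.50 | 3.20 | 0 | 0.78 | 0.55 | 0.62 |
| [0.4, 0.5) | $r\ge2,\ h\ge5$ | 0.22 | 1.38 | 2.50 | 0 | 0.78 | 0.46 | 0.56 |
| [0.3, 0.4) | $r\ge3,\ h\ge8$ | 0.25 | 1.30 | 1.82 | 0 | 0.75 | 0.40 | 0.50 |
| [0.2, 0.3) | $r\ge4,\ h\ge14$ | 0.29 | 1.22 | 1.50 | 0.13 | 0.78 | 0.38 | 0.47 |
| [0.14, 0.2) | $r\ge6,\ h\ge31$ | 0.321 | 1.15 | 1.28 | 0.29 | 0.77 | 0.35 | 0.46 |
| (0, 0.14) | $r\ge10,\ h\ge72$ | 1/3 | 1.10 | 1.17 | 0.45 | 0.79 | 0.32 | 0.46 |

Every row satisfies [3.10]. ∎

### *The threshold at unrestricted levels*

**Theorem 2.** The constant [1.3] satisfies $0.158<\gamma^*<\infty$. For each $\eta>0$ and all sufficiently large $k$:

A) if $r\ge(\gamma^*+\eta)\log k$, then the EPC is the unique minimizer of [1.1] for every $n>r$;

B) if $0\le r\le(\gamma^*-\eta)\log k$, then the EPC is not a minimizer for some $n>r$.

As $\alpha\to0$, the series [1.2] tends to

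$$H(0,\beta,x):=(x-1)e^{-x}-\beta(1-e^{-x}).$$

We also set $H(0,\beta,\infty)=-\beta$. Since $I(\alpha)\to1$, this limit shows that

$$\gamma^*\ge\beta_0:=\max_{x>0}\frac{x-1}{e^x-1}>0.158,\qquad[3.11]$$

where the last inequality uses $x=1.84$.

**Lemma 6.** If $0<\alpha<1$, $0<\beta'<\beta<1$ and $H(\alpha,\beta,x)\ge0$, then $H(\alpha,\beta',x)>0$.

**Proof of Lemma 6.** Collecting powers of $\beta$ gives

$$H=\sum_i\beta^ie^{-x\alpha^i}\left(y_i-1+e^{-y_i/\alpha}\right),\qquad y_i=(1-\alpha)x\alpha^i.\qquad[3.12]$$

The function $y-1+e^{-y/\alpha}$ is convex, vanishes at 0 with negative slope, and tends to infinity. So the coefficients are nonnegative up to some index $i_0$ and negative afterwards. Hence $\beta^{-i_0}H$ is strictly decreasing in $\beta$. ∎

Let $\pi_\lambda$ and $F_\lambda$ be the Poisson mass and distribution functions, and put $\Lambda(j)=kF_\lambda(j)$. We use three standard facts:

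- $F_\lambda(j-1)/F_\lambda(j)\le j/\lambda$.
- This ratio tends to $\alpha$ if $\lambda\to\infty$ and $j/\lambda\to\alpha<1$.
- $\log F_\lambda(j)=-\lambda I(j/\lambda)+O(\log\lambda)$ for $0\le j\le\lambda$, as $\lambda\to\infty$.

**Lemma 7.** Let $k\to\infty$ and $d\in\{k-2,k-1\}$. Suppose that cells $1,\dots,d+1$ have a common probability $z\sim1/k$, and that $\lambda=Nz$ is of exact order $\log k$. Define $M,U,B$ using cells $2,\dots,d+1$. Assume

$$m/\lambda\to\alpha\in[0,1),\qquad(m+r)/\lambda\to\beta\in(0,1),\qquad\Lambda(m)\to x>0.$$

The value $x=\infty$ is allowed if $\alpha=0$ and $\Lambda(m-1)\to0$. Then

$$\frac{U-B}{\pi_\lambda(m+r+1)}\to H(\alpha,\beta,x).$$

If $\alpha>0$, then also

$$\frac{\Pr(Y_1\le M+r)}{\pi_\lambda(m+r+1)}\to G(\alpha,\beta,x):=\sum_{i=-\infty}^\infty\beta^ie^{-x\alpha^i}.$$

**Proof of Lemma 7.** Condition on $Y_1=y=O(\log k)$. Couple the remaining trials between two nested samples of Poisson sizes with means $N\pm k^{2/3}$. By Chebyshev's inequality the coupling fails with probability $O(k^{-1/4})$.

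In each Poisson sample the $d$ frequencies are independent, with mean $\lambda+O(k^{-1/3})$. Since $|\partial_\lambda\log F_\lambda|\le1$, we get, uniformly in $j$,

$$\Pr(M>j\mid Y_1=y)=e^{-(1+o(1))\Lambda(j)}+O(k^{-1/4}).\qquad[3.13]$$

When $\Lambda(j)$ is bounded, the two samples have the same numbers of frequencies at most $j-1$ and at most $j$, with probability tending to one. So the conditional probability of a unique minimum at $j$ is $(\Lambda(j)-\Lambda(j-1))e^{-\Lambda(j)}+o(1)$. The larger sample also gives, for all $y$ and $j$,

$$\Pr(M>j\mid Y_1=y)\le2e^{-\Lambda(j)/2}.\qquad[3.14]$$

Now decompose by $Y_1=m+r+1-i$. For fixed $i$, the probability of this value divided by $\pi_\lambda(m+r+1)$ tends to $\beta^i$. For $\alpha>0$ we have $\Lambda(m-i)\to x\alpha^i$, so the terms converge to those of [3.12] and of $G$. For $\alpha=0$, only $i=0,1$ contribute to $U-B$, and they give $H(0,\beta,x)$.

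It remains to justify summing the limits. The terms with $i\ge0$ are dominated geometrically. For $i=-l<0$, put $\alpha_1=(1+\alpha)/2$. While $m+l\le\alpha_1\lambda$, the normalized probability of the value of $Y_1$ is $O((2/\beta)^l)$, and $\Lambda(m+l)\ge\alpha_1^{-l}\Lambda(m)$. Thus [3.14] gives a summable bound. Beyond that range $\Lambda\ge k^c$ for some $c>0$. The remaining terms then total at most $2e^{-k^c/2}$, which is negligible against $\pi_\lambda(m+r+1)\ge e^{-\lambda}$. ∎

**Proof of Theorem 2.**

*Step 1: failure.* Fix $\alpha<\beta$ and $x$ with $H(\alpha,\beta,x)>0$. Let $k\to\infty$ with $r/\log k\to\gamma<(\beta-\alpha)/I(\alpha)$. Put $\beta'=\alpha+\gamma I(\alpha)$. By Lemma 6, $H(\alpha,\beta',x)>0$.

Take $m=\lfloor\alpha\log k/I(\alpha)\rfloor$ and solve $kF_{\lambda_0}(m)=x$. Put $n=\lfloor k\lambda_0\rfloor$ and $\lambda=n/k$. Then $\lambda\sim\log k/I(\alpha)$, and Lemma 7 applies at the EPC with limits $(\alpha,\beta',x)$.

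Fix $\delta>0$. Give each of the first $k-1$ cells the probability $(\lambda-\delta)/n$, and give the remainder to cell $k$. Asymptotically, this multiplies $\pi_\lambda(m+r+1)$ by $e^{\delta(1-\beta')}$ and $\Lambda(m)$ by $e^{\delta(1-\alpha)}$. Omitting cell $k$ from the minimum can only increase the tail. Hence

$$\limsup\frac{\tau_r(\theta)}{f(n)}\le\frac{e^{\delta(1-\beta')}G(\alpha,\beta',xe^{\delta(1-\alpha)})}{G(\alpha,\beta',x)}.$$

At $\delta=0$ the right side equals 1 and has derivative $-H/G<0$. For small $\delta$, therefore, the EPC is eventually not a minimizer. Passing to subsequences, this proves B once $\gamma^*$ is known to be finite.

*Step 2: a dichotomy.* Let $k\to\infty$, with $N$ arbitrary, and assume either $\liminf r/\log k>\gamma^*$ or $r/\log k\to\infty$. We show that eventually $U\le B$, passing to subsequences freely. By Lemma 1, the first alternative gives A. The second shows that the conjecture holds for all large $k$ and all $r\ge K\log k$, for some constant $K$. Step 1 then gives $\gamma^*\le K$.

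Put $\ell_m=(\kappa_m-1)^+$, and let $m_0$ be the first level with $\psi_{m_0}<1-1/\log k$. Write $\mu=(u_{m_0}-1)/V$. If $\mu>m_0$, the union and Chernoff bounds give

$$1/\log k\le V\exp\big(-(\mu-m_0)^2/(2\mu)\big).$$

In all cases, then, $\mu\le m_0+4\sqrt{m_0\log k}+4\log k$. Since $s_{m_0}/W\le\max(\mu,m_0+1)$ and $\log k=O(r)$,

$$\ell_{m_0}=O\Big(\sqrt{\log k/h_{m_0}}\Big).\qquad[3.15]$$

We may assume that $\ell_{m_0}$ converges to a finite limit.

*Step 3: the limit is positive.* Then $h_{m_0}=O(\log k)$, which excludes $r/\log k\to\infty$. Moreover $\lambda=N/k$ has exact order $\log k$, and we may assume

$$(m_0+r)/\lambda\to\beta\in(0,1),\qquad m_0/\lambda\to\alpha<\beta.$$

The proof of [3.13] applies equally to $\psi_j$ for $j=O(\log k)$. It gives $\Lambda(m_0-1)<1$ and $\Lambda(m_0)\ge1/(2\log k)$. Let $m$ be the first level with $\Lambda(m)\ge1$. As $\Lambda$ grows geometrically, $m=m_0+O(\log\log k)$.

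If $\alpha>0$, we may assume $\Lambda(m)\to x\in[1,1/\alpha]$. Then $\lambda I(\alpha)\sim\log k$, so $(\beta-\alpha)/I(\alpha)=\lim r/\log k>\gamma^*$. Lemma 6 and [1.3] force $H(\alpha,\beta,x)<0$.

If $\alpha=0$, replace $m$ by $m-1$ when $\Lambda(m-1)$ has a positive limit. The hypotheses of Lemma 7 then hold. Since $\Lambda(m)$ is bounded below, $\lambda\le(1+o(1))\log k$. Thus $\beta=\lim r/\lambda>\gamma^*\ge\beta_0$, and $H(0,\beta,x)<0$.

In both cases Lemma 7 gives $U<B$.

*Step 4: the limit is zero.* Let $m_1$ be the first level with $m_1\ge m_0-1$ or $\kappa_{m_1}\le1$. The sequence $\ell_mh_m$ is nonincreasing, with steps of at most 2, and $\varepsilon_m\sim r/h_m$. By [3.15] there is a constant $A\ge1$ such that, uniformly for $m_1\le m\le\bar m$,

$$\ell_m\to0,\qquad\ell_m\le A\sqrt{\varepsilon_m}.$$

On this range [2.4] gives $C_{m+1}c_{m+1}\le(1/12+o(1))C_m$. We claim that, for any sequence of levels $m$ in the range,

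$$\liminf\frac{S_{m+1}}{C_m}\ge\min\left\{\frac19,\frac{1+A^{-2}}{12}\right\}>\frac1{12}.\qquad[3.16]$$

Write $\ell=\ell_m$ and $\varepsilon=\varepsilon_m$, and assume $\ell/\sqrt\varepsilon\to\nu\le A$. Consider $j=m-i\ge0$ with $0\le i=O(\varepsilon^{-1/2})$. Since $\varepsilon h_m\sim r\to\infty$, we have $i/h_m=o(\sqrt\varepsilon)$. By [2.3],

$$\frac{C_{j-1}}{C_j}\ge\left(\frac{Vj}{u_j+2}\right)^3\ge1-3(\ell+\varepsilon)-o(\sqrt\varepsilon).\qquad[3.17]$$

Recall that $S_{m+1}\ge\frac12\sum_{j\le m}C_j\sigma_j$, and fix a large constant $L$.

Suppose $\nu\le1/2$. Summing a geometric series over $L/\sqrt\varepsilon$ levels gives

$$\sum_{j\le m}C_j\ge\frac{1-e^{-3L}}{(4.5+o(1))\sqrt\varepsilon}\,C_m.$$

If the denominator is at least 1, the term $j=m$ alone suffices. Since $\sigma_j\ge\sqrt\varepsilon$, letting $L\to\infty$ gives the bound $1/9$.

Suppose $\nu>1/2$. Then $\varepsilon$ has order $\ell^2$ and tends to zero. On the $2L/\ell$ levels below $m$ we have $\kappa_j=1+\ell+o(\ell)$ and $\varepsilon_j\sim\varepsilon$. There [2.2] reads

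$$\sigma_{j+1}=(1-2\ell+o(\ell))\sigma_j+(1+o(1))(\varepsilon+\ell^2).$$

Iterating from $\sigma_j\ge0$ yields, on the upper half of these levels,

$$\sigma_j\ge(1-e^{-2L}-o(1))\frac{\varepsilon+\ell^2}{2\ell}.$$

By [3.17], the corresponding $C_j$ sum to at least $(1-e^{-3L}-o(1))C_m/(3\ell)$. Letting $L\to\infty$ gives the bound $(1+\nu^{-2})/12$. This proves [3.16].

Consequently there is $\delta>0$ such that, for large $k$ and all $m_1\le m\le\bar m$,

$$E_{m+1}\le-\delta S_{m+1}\le-\delta S_{m_1+1}\le-\delta C_{m_1}/12.$$

If $m_1=0$, then [2.5] gives $U\le B$ at once. Otherwise $\psi_{m_1}\ge1-1/\log k$, and Lemma 2C gives $E_j\le C_{m_1}/4$ for $j\le m_1$. The right side of [2.5] is then negative for large $k$. ∎

## 4. DISCUSSION

Theorem 2B contradicts the main claim of Gastaldi (2005). Lemma 3 of that paper asserts that the minimum lies where $\theta_2=\dots=\theta_k$. For fixed $\theta_1$, however, the tail is Schur-concave in the other coordinates, so that point *maximizes* it. For instance, when $k=n=3$ and $r=0$,

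$$\tau_0(\theta)=(1-\theta_1)^3+6\theta_1\theta_2\theta_3.$$

The correct reduction is [3.1], whose proof is valid for every $k$.

We do not claim that 3/4 is the lowest level at which Theorem 1 holds. In the counterexamples of Theorem 2B the tail equals $k^{-I(\beta')/I(\alpha)+o(1)}$, which is far smaller. We have not evaluated $\gamma^*$ beyond the stated bounds, and Theorem 2 does not specify how large $k$ must be.

## 5. HISTORICAL BACKGROUND

The rule, the conjecture and the concavity behind [3.1] are due to Gupta and Nagel (1967); see Marshall and Olkin (1979) for the general method. The quantities $q_d(s,j)$ are the relative sums of central multinomial coefficients studied by Gastaldi (2005), who used their monotonicity as weights on binomial terms. Lemma 3 uses the same monotonicity after conditioning on two cells and then on three.

For the least probable cell, Alam and Thompson (1972) treated the indifference-zone formulation, and Berger (1979) studied a minimax rule. Chen (1985) proved that equal probabilities are least favorable for an inverse sampling procedure. More recently, Hung and Fithian (2019) gave conditional tests for verifying multinomial ranks, and Wu and Chen (2026) studied the least favorable location in binomial selection. These results concern other procedures and do not determine the minimum of [1.1].

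The oscillation of discrete extremes used in Lemma 7 is classical; see Anderson (1970) and Kolchin, Sevast'yanov and Chistyakov (1978).

## 6. A STATISTICALLY INTUITIVE ARGUMENT

Placing surplus probability in one cell effectively reduces the sample size for the others. A smaller sample usually has closer frequencies, which helps a rule with a fixed margin.

With many cells, however, the minimum stays at one value for a long time and then rises by one. If $r$ is small, the cutoff $M+r$ lies far in the lower tail of $Y_1$, where one extra unit multiplies the selection probability by a large factor. A slightly larger sample can then be *more* favorable. The series $H$ weighs this gain against the steady upward drift of $Y_1$. At high confidence the cutoff is no longer in the far lower tail, and the drift prevails.

## 7. A SPECIFIC ILLUSTRATION OF THE PROOF

Take $k=5$, $r=2$ and $N=19$, so that $\bar m=2$.

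*Table 2. The terms of [2.5], rounded*

| $m$ | $a_m$ | $\psi_{m-1}-\psi_m$ | $E_m/C_0$ |
|---|---|---|---|
| 0 | 0 | 0.00003 | 0 |
| 1 | 0.088 | 0.0034 | 0.11 |
| 2 | 0.116 | 0.1060 | −88 |
| 3 | 0 | 0.8906 | −2225 |

One term is positive, but it occurs at a level of very small weight. The average is negative, so $f(20)<f(19)$.
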